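# Sharp Multiple Testing of Linear Forms in Noisy Matrix Completion under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing items to recommend from sparse and noisy ratings amounts to testing many linear forms of a low-rank matrix. Ma, Du, Xia and Yuan showed that the false discovery proportion (FDP) can be controlled asymptotically when strong signals are plentiful, relative both to the number of strongly correlated pairs and to the error of a normal approximation. We remove both requirements. We construct a statistic whose null tails are sub-Gaussian with variance close to one, and use it to control the FDP in finite samples under any dependence and any configuration of signals. The sample-size and signal-to-noise conditions are those of entrywise estimation. The procedure attains the exact asymptotic minimax power under arbitrary dependence. It also attains the power of the likelihood-ratio oracle when the signals are sparse or the average correlation vanishes. Matching lower bounds hold already for testing the entries of a submatrix.

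## 1 Introduction

### 1.1 Matrix completion and multiple testing

A recommender system sees a small part of a user–item rating matrix and must produce a list on which few items are irrelevant. Ma, Du, Xia and Yuan (2023), henceforth MDXY, cast this as a multiple testing problem. One observes $n$ independent pairs with
$$Y_i=\langle M,X_i\rangle+\xi_i,$$
where $X_i$ is uniform over the matrices $e_je_k^\top\in\mathbb R^{d_1\times d_2}$ and $d_1\ge d_2$. The noise is independent of $X_i$, has mean zero and variance $\sigma^2$, and satisfies $\mathbb Ee^{u\xi}\le e^{K^2\sigma^2u^2/2}$ for all $u$. The matrix $M=U\Lambda V^\top$ has rank $r$ and smallest nonzero singular value $\lambda$, and it is incoherent:
$$\|U\|_{2,\max}\le\sqrt{\mu r/d_1},\qquad \|V\|_{2,\max}\le\sqrt{\mu r/d_2}.$$

Given a family $\mathcal H$ of $q$ matrices, the task is to test $H_{0T}:\langle M,T\rangle=\theta_T$ for all $T\in\mathcal H$. Let $\mathcal H_0$ and $\mathcal H_1$ be the null and non-null forms, of sizes $q_0$ and $q_1$. If a procedure makes FP false and TP true discoveries, then
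$$\mathrm{FDP}=\frac{\mathrm{FP}}{(\mathrm{FP}+\mathrm{TP})\vee1},\qquad \mathrm{POWER}=\frac{\mathrm{TP}}{q_1\vee 1}.$$
Write $d^*=d_1d_2$, and let $\mathcal P_MT=T-(I-UU^\top)T(I-VV^\top)$ be the projection onto the tangent space at $M$. We assume $s_T:=\|\mathcal P_MT\|_{\rm F}>0$. The standard error and the standardized signal of $T$ are
$$v_T=\sigma s_T\sqrt{d^*/n},\qquad \mathsf w_T=(\langle M,T\rangle-\theta_T)/v_T .$$

The main result of MDXY, their Theorem 5, concerns data splitting followed by symmetric aggregation. Let $h_n$ be their rate of normal approximation and $\beta_{\mathsf s}$ the fraction of strongly correlated null pairs. Let $\eta_n$ count the strong signals, defined in their proof by $|\mathsf w_T|\ge C_{\rm gap}\sqrt{\log d_1}$ for a large constant $C_{\rm gap}$. If
$$h_n\to0\qquad\text{and}\qquad(\sqrt{\beta_{\mathsf s}}\vee h_n)\,q_0/\eta_n\to0,\tag{1}$$
then $\mathrm{FDP}\le\alpha(1+o_p(1))$ and $\mathrm{TP}\ge(1-o_p(1))\eta_n$.

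The second condition is restrictive. Suppose that all entries of a $d\times d$ matrix are tested, that most are null, and that $\beta_{\mathsf s}\asymp1/d$. Then (1) asks for $\eta_n\gg d^{3/2}$ strong signals and for $n\gg(d^2/\eta_n)^2\,d\log^2d$ observations. The theorem also gives no power against signals below $C_{\rm gap}\sqrt{\log d_1}$.

### 1.2 Overview of the approach

We drop the second condition in (1) and weaken the first. This requires a different procedure. With a single true null, for example, symmetric aggregation rejects whenever the two half-sample statistics agree in sign, which has limiting probability $1/2$.

Our procedure has two parts. We first apply a rational low-rank retraction to a cross-fitted debiased estimator. Its error has an exact algebraic form, which gives sharp tail bounds. We then bound the number of false discoveries simultaneously over a class of rejection regions, with confidence about $1-\zeta$. Among the regions whose FDP bound is at most $\alpha$, we choose the one that certifies the most true discoveries. The results are as follows.

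1. **Validity.** In finite samples, $\mathbb P(\mathrm{FDP}>\alpha)\le\zeta+O(1/d_1)$, with no condition on correlations or signals. For bounded ratings, a suitable signal-to-noise ratio and $n\gtrsim d_1\log d_1$ suffice.
2. **Minimax power.** Signals of size $\sqrt{2\log\{q/(\zeta q_1)\}}+b$ are found with limiting power at least $\Phi(b)$ under any dependence. No procedure can guarantee more.
3. **Oracle power.** If the signals are sparse, or if they are dense and the average correlation vanishes, the power matches that of an oracle who knows the distribution of the signals. For dense and strongly dependent signals this is impossible.

### 1.3 Related work

Inference for one entry or linear form was developed by Chen et al. (2019), Xia and Yuan (2021) and Ma and Xia (2024). Our cross-fitted debiasing is that of Xia and Yuan. Huang and Gu (2026) give bootstrap simultaneous confidence bands in generalized factor models, a familywise guarantee. The closest work is MDXY, from which we take the problem and the variance and correlation formulas. Their Theorem 6 treats strong dependence by whitening. It needs $q\le r(d_1+d_2)$, signals of order at least $\sqrt{q_1\log d_1}$, and an analogue of (1) after screening.

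General methods for dependent tests do not settle the problem. The procedure of Benjamini and Hochberg (1995) can fail even for exactly Gaussian correlated statistics (Dobriban, 2026; Lei, 2026). Benjamini and Yekutieli (2001) need valid $p$-values, and Fithian and Lei (2022) need known conditional laws. Both control only the mean of the FDP. For independent statistics, the oracle is due to Sun and Cai (2007), and its optimality under high-probability FDP control to Nie and Wu (2023). The sparse boundary $\sqrt{2\log(q/q_1)}+b$ with power $\Phi(b)$ is due to Abraham et al. (2024), also under independence.

Several of our tools are borrowed.

- The retraction is the orthographic retraction of Absil and Malick (2012), also known as the generalized Nyström approximation (Nakatsukasa, 2020). Zhang et al. (2020) use a related formula in low-rank regression.
- False discovery envelopes are developed in Genovese and Wasserman (2006) and Blanchard et al. (2020).
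- Our tail envelope combines the method of mixtures (Robbins, 1970) with the averaging of e-values (Vovk and Wang, 2023).
- Average correlation is used to control Gaussian empirical distributions by Azriel and Schwartzman (2015).
- The Fourier estimator of the null proportion is due to Jin (2008). See Chen (2014) and Jeng (2021) for estimating this proportion under dependence.

### 1.4 Outline of the paper

Section 2 constructs the individual statistics. Section 3 gives the procedure and the main theorem, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Supplement.

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The largest absolute entry, the sum of absolute entries and the largest row length are $\|\cdot\|_{\max}$, $\|\cdot\|_{\ell_1}$ and $\|\cdot\|_{2,\max}$. The standard normal law is $F_0$, with distribution function $\Phi$. Constants $c,C>0$ depend only on $K$. We take $n$ even and $d_1\ge8$, and put $\ell=\log(d_1q)$.

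## 2 A Statistic for Individual Tests

Split the data into halves $\mathcal D_1$ and $\mathcal D_2$. For $j=1,2$, let $M_0^{(j)}$ be a rank-$r$ estimator computed from the half other than $\mathcal D_j$, such that
$$\mathbb P\big(\|M_0^{(j)}-M\|_{\max}>\gamma_n\sigma\big)\le p_n.\tag{2}$$
MDXY use gradient descent, for which they state (2) with $\gamma_n=C_{\rm init}\sqrt{d_1\log d_1/n}$ and $p_n=1/d_1$. Any estimator satisfying (2) will do. The next result supplies one that is adequate for bounded ratings.

**Proposition 1.** Let $\bar\sigma=\sigma+\|M\|_{\max}$. Suppose $n\ge C\mu rd_1\log d_1$ and $\lambda\ge C\bar\sigma\sqrt{rd_1d^*\log d_1/n}$. There is a polynomial-time estimator, using $r$ and $\mu$, that satisfies (2) with $\gamma_n=C(\bar\sigma/\sigma)\sqrt{\mu rd_1\log d_1/n}$ and $p_n=C/d_1$.

Fix $j$, write $M_0=M_0^{(j)}$, and let $\widehat U,\widehat V$ hold its singular vectors. Define
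$$\widetilde M=M_0+\frac{d^*}{|\mathcal D_j|}\sum_{i\in\mathcal D_j}(Y_i-\langle M_0,X_i\rangle)X_i,\qquad S=\widehat U^\top\widetilde M\widehat V,\qquad \widehat M^{(j)}=\widetilde M\widehat VS^{-1}\widehat U^\top\widetilde M.\tag{3}$$
The final estimator is $\widehat M=(\widehat M^{(1)}+\widehat M^{(2)})/2$. To estimate $\mathcal P_MT$, take $j=1$ and put
$$\widehat P=\widetilde M\widehat VS^{-1}\widehat U^\top,\qquad \widehat Q=\widehat VS^{-1}\widehat U^\top\widetilde M,\qquad \widehat H_T=T-(I-\widehat P)^\top T(I-\widehat Q)^\top.\tag{4}$$
Let $\widehat\sigma^2$ be the mean squared residual of $M_0^{(1)}$ on $\mathcal D_1$. The test statistic is
$$W_T=\frac{\langle\widehat M,T\rangle-\theta_T}{\widehat v_T},\qquad\widehat v_T=\widehat\sigma\|\widehat H_T\|_{\rm F}\sqrt{d^*/n}.$$
If some statistic is undefined, we reject nothing. The limiting correlations and their estimates are
$$\rho_{TT'}=\frac{\langle\mathcal P_MT,\mathcal P_MT'\rangle}{s_Ts_{T'}},\qquad\widehat\rho_{TT'}=\frac{\langle\widehat H_T,\widehat H_{T'}\rangle}{\|\widehat H_T\|_{\rm F}\|\widehat H_{T'}\|_{\rm F}}.$$

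The accuracy of these statistics is governed by
$$g_n=\gamma_n\Big(1+\frac{\sigma\sqrt{d^*}}\lambda\Big)+\sqrt{\frac{\mu rd_1\ell}n}+\frac{r\sigma}\lambda\sqrt{\frac{d^*\ell}n}\;\max_{T\in\mathcal H}\frac{\|T\|_*}{s_T}.$$
Put $\delta_n=2p_n+C/d_1$, and
$$W_T^\circ=\frac{\langle\widehat M,T\rangle-\theta_T}{v_T},\qquad G_T=\frac{\sqrt{d^*/n}}{\sigma s_T}\sum_{i=1}^n\xi_i\langle\mathcal P_MT,X_i\rangle .$$

**Theorem 1.** If $g_n\le c$, there is an event $\Omega$ with $\mathbb P(\Omega)\ge1-\delta_n$ such that the following hold for all $T,T'\in\mathcal H$.

(a) On $\Omega$, $\ |\widehat v_T/v_T-1|+|\widehat\rho_{TT'}-\rho_{TT'}|\le Cg_n$ and $|W_T^\circ-\mathsf w_T|\le\frac52\sqrt\ell$.

(b) $W_T^\circ=\mathsf w_T+G_T+R_T$, where $\|R_T1_\Omega\|_{L^p}\le Cg_n\sqrt p$ for every $p\ge2$.

(c) If $H_{0T}$ is true, then $\mathbb E[\cosh(uW_T)1_\Omega]\le\exp\{(1+Cg_n)u^2/2\}$ for every $u\ge1$.

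Part (c) is the main gain. A Berry–Esseen bound says nothing about tail probabilities below $h_n$, which is why $h_nq_0/\eta_n$ appears in (1). Part (c) controls the whole tail on $\Omega$. The heavy-tail example in equation (14) of MDXY does not conflict with it. That example needs $\mathcal P_MT$ to concentrate on boundedly many entries, which incoherence rules out when $\mu r\ll d_2$.

To compare the rates, let $\kappa_0$ be the condition number of $M$ and $\beta_0=\min_Ts_T\sqrt{d_2/r}/\|T\|_{\rm F}$. The rate of MDXY is
$$h_n=C_{\rm init}\kappa_0\max_T\frac{\|T\|_{\ell_1}}{\beta_0\|T\|_{\rm F}}\bigg\{\sqrt{\frac{\mu^5r^5d_1\log^2d_1}n}+\frac{C_{\rm init}^2\sigma}\lambda\sqrt{\frac{\mu^6r^5d_1^3\log^2d_1}n}\bigg\}.$$
They display the extrema over $\mathcal H_0$, but their power proof applies the same rate to non-null forms, so we take them over $\mathcal H$. We have $\|T\|_*\le\|T\|_{\ell_1}$ and $s_T\le\sqrt{2\mu r/d_2}\,\|T\|_{\ell_1}$. In their setting, where $q\le d^*$ and $C_{\rm init}\ge1$, a term-by-term comparison therefore gives
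$$g_n\le Ch_n/\sqrt{\log d_1}.\tag{5}$$

## 3 Multiple Tests

### 3.1 A False Discovery Envelope

The procedure takes a target $\alpha\in(0,1)$, an error probability $\zeta\in(0,1)$ and a tolerance $\epsilon\in(0,1]$. Let $\mathscr A$ be the class of regions $A=(-\infty,a]\cup[b,\infty)$ with $-\infty\le a\le b\le\infty$. Put $N(A)=\#\{T:W_T\in A\}$ and $t(A)=\inf_{x\in A}|x|$.

We bound the number of null statistics in $A$ in two ways. The first is useful in the tails and relies on
$$f(t)=\sum_{k=1}^\infty\frac{\cosh(kt)\,e^{-(1+\epsilon)k^2/2}}{k(k+1)}.$$
The second is useful in the bulk. Let $\bar\rho=q^{-2}\sum_{T,T'}|\rho_{TT'}|$, and define $\widehat\rho$ in the same way from the $\widehat\rho_{TT'}$. Set
$$m=\frac{12(\widehat\rho+\epsilon)^{1/5}}\zeta,\qquad\tau=\Big(1\vee\tfrac12\log\tfrac1m\Big)^{1/2},\qquad\psi_\tau(x)=\int_{-1}^1(1-|u|)e^{\tau^2u^2/2}\cos(\tau ux)\,du.$$
Let $\widehat\pi_0$ be $q^{-1}\sum_T\psi_\tau(W_T)+e^{\tau^2}m$, truncated to $[0,1]$. The envelope is
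$$B(A)=q\min\Big\{\frac2{\zeta f(t(A))},\ \widehat\pi_0F_0(A)+2m\Big\},\qquad B(\emptyset)=0.$$

**Algorithm 1.**

1. Compute the statistics $W_T$ and the envelope $B$.
2. Among the $A\in\mathscr A$ with $B(A)\le\alpha N(A)$, choose $\widehat A$ to maximize $N(A)-B(A)$.
3. Reject $H_{0T}$ if $W_T\in\widehat A$.

Shrinking a region cannot increase $B$. It is therefore enough to search over endpoints among the $W_T$ and $\pm\infty$.

### 3.2 The Oracle Benchmark

Suppose that a fraction $\pi_1$ of the signals is nonzero and has distribution $\nu$. Let $F_1=\int N(w,1)\,\nu(dw)$. The oracle power at level $\alpha$ is
$$\Pi_\alpha(\pi_1,\nu)=\sup_{0\le\varphi\le1}\Big\{\int\varphi\,dF_1:\ (1-\alpha)(1-\pi_1)\int\varphi\,dF_0\le\alpha\pi_1\int\varphi\,dF_1\Big\}.\tag{6}$$
The constraint says that expected false discoveries make up at most a fraction $\alpha$ of expected discoveries. The oracle knows $\pi_1$ and $\nu$, and its statistics are exactly Gaussian with the full-sample standard errors $v_T$.

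The likelihood ratio $dF_1/dF_0=\int e^{wx-w^2/2}\nu(dw)$ is strictly convex. By the Neyman–Pearson lemma, the supremum in (6) may therefore be restricted to indicators of regions in $\mathscr A$. We write $\nu_n$ for the empirical distribution of $\{\mathsf w_T:T\in\mathcal H_1\}$.

### 3.3 Theoretical Guarantees

**Theorem 2.** Suppose $g_n\le c\epsilon$. Then Algorithm 1 has the following properties.

(a) With probability at least $1-\zeta-\delta_n$,
$$\mathrm{FDP}\le\alpha\qquad\text{and}\qquad\mathrm{TP}\ge\#\Big\{T:|\mathsf w_T|\ge10\sqrt{\log\{d_1q/(\alpha\zeta)\}}\Big\}.$$

For the remaining parts, fix $\alpha$ and let $\epsilon,\zeta,\delta_n\to0$.

(b) For any deterministic nonempty $\mathcal S\subseteq\mathcal H_1$, put $t_{\mathcal S}=\sqrt{2\log\{q/(\zeta|\mathcal S|)\}}$. Then
$$\mathbb E\min\Big\{\frac{\mathrm{TP}}{|\mathcal S|},1\Big\}\ge\frac1{|\mathcal S|}\sum_{T\in\mathcal S}\Phi\big(|\mathsf w_T|-(1+\epsilon)t_{\mathcal S}\big)-o(1).$$

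(c) If $q_1\ge1$, then for every fixed $\alpha'\in(0,\alpha)$,
$$\mathbb E\,\mathrm{POWER}\ge\Pi_{\alpha'}(q_1/q,\nu_n)-o(1)$$
in each of the following cases.

- *Sparse signals:* $\log(1/\zeta)=o\big(\sqrt{\log(q/q_1)}\big)$ and $\epsilon\sqrt{\log(q/q_1)}\to0$.
- *Dense signals:* $q_1/q$ and $\min_{T\in\mathcal H_1}|\mathsf w_T|$ are bounded away from zero, and $\bar\rho+\epsilon=o(\zeta^5)$.

Part (a) already gives both conclusions of Theorem 5 of MDXY, without the $o_p(1)$ terms. Take $\epsilon=1$ and $\zeta=1/d_1$. By (5), the hypothesis follows from $h_n\to0$ alone. For $q\le d^*$ and $\alpha\ge1/d_1$, the threshold is below $23\sqrt{\log d_1}$. The statement covers the global null, a single signal, and perfectly correlated or linearly dependent forms. It also gives $\mathbb E\,\mathrm{FDP}\le\alpha+\zeta+\delta_n$.

For explicit conditions, use Proposition 1. Suppose that $\mu$, $r$, $1/\beta_0$, $\|M\|_{\max}/\sigma$ and the ranks of the forms are bounded, and that $q$ is at most polynomial in $d_1$. Then $g_n\le c$ holds once
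$$n\gtrsim d_1\log d_1\qquad\text{and}\qquad\lambda/\sigma\gtrsim\sqrt{d_1^2d_2\log d_1/n},$$
with large enough constants. The first condition is the order needed merely to observe every row. Entries, comparisons within a row or column, and group sums within a column are all forms of rank one.

Parts (b) and (c) reach weaker signals. If a fixed fraction of the forms is non-null and $\zeta\to0$ slowly, then (b) detects signals that diverge arbitrarily slowly, under any dependence. When also $\bar\rho\to0$, part (c) gives the oracle power against bounded signals, with no loss from data splitting.

Whenever $h_n\to0$, the choice $\epsilon=(\log d_1)^{-1/2}$ is eventually admissible by (5). So is some $\epsilon=o((\log d_1)^{-1/2})$, which meets the requirement on $\epsilon$ in the sparse case at every level of sparsity.

## 4 Limits on Power

We now show that parts (b) and (c) cannot be improved in general. Let the noise be Gaussian, and let $1\le k\le d_1$, where $k$ may vary with $n$. For $w\in\mathbb R^{d_1}$ supported on the first $k$ coordinates, consider
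$$M=\sigma\big(\mathbf 1+\sqrt{d_1/n}\;w\big)\mathbf 1^\top,\qquad\mathcal H=\{e_ie_j^\top:i\le k,\ j\le d_2\},\qquad\theta_T=\sigma.\tag{7}$$
Assume $\max_i|w_i|\le\bar w$, where $1\le\bar w=o\big(\min\{\sqrt{n/d_1},\,d_1/d_2\}\big)$.

Here $r=1$, $\mu\to1$ and $\lambda\sim\sigma\sqrt{d^*}$. Moreover,
$$\langle\mathcal P_M(e_ie_j^\top),e_{i'}e_{j'}^\top\rangle=1(i=i')/d_2+O(1/d_1).$$
Hence $\mathsf w_T=w_i+o(1)$ for entries in row $i$, and $\bar\rho=1/k+o(1)$. If $n\gg d_1\log d_1$, Proposition 1 gives $g_n=O(\sqrt{d_1\log d_1/n})$, so Theorem 2 applies.

**Theorem 3.** Fix $\alpha\in(0,1)$ and consider any procedure in model (7).

(a) Let $\zeta\to0$, fix $b\in\mathbb R$, and suppose $x:=\sqrt{2\log(k/\zeta)}+b\le\bar w$. If $\mathbb P(\mathrm{FDP}>\alpha)\le\zeta$ at $w=0$, then
$$\min_{i\le k}\ \mathbb E_{w=xe_i}\mathrm{POWER}\le\Phi(b)+o(1).$$

(b) Let $w_1,\dots,w_k$ be independent, each equal to zero with probability $1-\pi_1$ and otherwise drawn from a law $\nu$ on $[-\bar w,\bar w]\setminus\{0\}$. Both $\pi_1$ and $\nu$ may vary with $n$. If $k\pi_1\to\infty$ and $\mathbb P(\mathrm{FDP}>\alpha)\to0$, then for every fixed $\alpha''\in(\alpha,1)$,
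$$\mathbb E\,\mathrm{POWER}\le\Pi_{\alpha''}(\pi_1,\nu)+o(1).$$

In part (a) we have $q/q_1=k$, so the bound matches Theorem 2(b) with $\mathcal S=\mathcal H_1$ when $\epsilon t_{\mathcal S}\to0$. If $\delta_n\le\zeta/2$, running Algorithm 1 with $\zeta/2$ meets the error constraint exactly and changes $t_{\mathcal S}$ by $o(1)$. Part (b) matches the benchmark in Theorem 2(c), up to an arbitrarily small change of level.

Finally, let $k$ be fixed in part (a), so that the signals are dense and strongly dependent. The oracle power tends to one because $x\to\infty$, while the attainable power $\Phi(b)$ can be arbitrarily small. The requirement $\bar\rho\to0$ in the dense case therefore cannot be dropped.

## 5 Concluding Remarks

FDP control in noisy matrix completion needs neither weak dependence nor a supply of strong signals. Dependence affects only the attainable power, and its worst-case cost is the factor $\zeta$ in the boundary $\sqrt{2\log\{q/(\zeta q_1)\}}$.

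The results have some limits. The margin $m$ is very conservative, so the dense case of Theorem 2(c) is only an asymptotic statement, and we report no numerical experiments. The lower bounds are worst-case statements, and particular correlation structures may allow more power. As in the main theorem of MDXY, the rank is known, the sampling is uniform and the noise is homogeneous.

---

# Supplement

Throughout, $g=g_n$. Lemmas 1 and 2 are proved in Section C.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

#### A.1.1 One step of the retraction

We first study (3) and (4) for a deterministic $M_0$, deterministic orthonormal frames $\widehat U,\widehat V$, and a batch of $n'\in[n/5,n]$ observations. The frames need not come from $M_0$, and here $\ell\ge2$ may be any number. Assume
$$\begin{gathered}\|\widehat U\|_{2,\max}\le2\sqrt{\mu r/d_1},\qquad\|\widehat V\|_{2,\max}\le2\sqrt{\mu r/d_2},\\ \|(I-UU^\top)\widehat U\|\vee\|(I-VV^\top)\widehat V\|\le\vartheta\le1/10.\end{gathered}\tag{8}$$
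With $\Delta=M-M_0$, write $\Xi=\widetilde M-M=\Xi_1+\Xi_2$, where
$$\Xi_1=\frac{d^*}{n'}\sum_i\xi_iX_i,\qquad\Xi_2=\frac{d^*}{n'}\sum_i\langle\Delta,X_i\rangle X_i-\Delta .$$

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorems 2.3 and 2.10). If independent centered variables satisfy $\sum_i\mathbb E|z_i|^j\le j!\,a^2b^{j-2}/2$ for all $j\ge2$, then $\|\sum_iz_i\|_{L^p}\le C(a\sqrt p+bp)$ for $p\ge2$.

For deterministic $H$ we have $\mathbb E|\langle H,X_i\rangle|^j\le\|H\|_{\max}^{j-2}\|H\|_{\rm F}^2/d^*$. Hence, for $2\le p\le2\ell$,
$$\|\langle H,\Xi_1\rangle\|_{L^p}\le C\sigma\sqrt{pd^*/n}\,\Big(\|H\|_{\rm F}+\sqrt{\ell d^*/n}\,\|H\|_{\max}\Big).\tag{9}$$
The same bound holds for $\Xi_2$ with $\|\Delta\|_{\max}$ in place of $\sigma$.

Let $\mathbb T$ be the range of $\mathcal P_M$, and let $\widehat{\mathbb T}$ be the space of matrices $\widehat UA_1+A_2\widehat V^\top$. The projection of $e_ie_j^\top$ onto either space has squared norm at most $8\mu r/d_2$. Therefore
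$$\|H\|_{\max}\le3\sqrt{\mu r/d_2}\,\|H\|_{\rm F}\qquad\text{for }H\in\mathbb T\cup\widehat{\mathbb T}.\tag{10}$$
Put $\varsigma=(\sigma+\|\Delta\|_{\max})\sqrt{d^*/n}$. If $n\ge\mu rd_1\ell$, then (9) and (10) give
$$\|\langle H,\Xi\rangle\|_{L^p}\le C\varsigma\sqrt p\,\|H\|_{\rm F}\qquad\text{for }H\in\widehat{\mathbb T},\ 2\le p\le2\ell.\tag{11}$$

**Lemma 1.** Assume (8), $n\ge\mu rd_1\ell$ and $\varsigma r\sqrt\ell\le c\lambda$. Let $M^+$ be the output of (3). There is an event $\Omega_0$ of probability at least $1-e^{-\ell}$, on which $S$ is invertible, with the following property. For every $T$ there is a deterministic $H_T\in\widehat{\mathbb T}$ with $\|H_T-\mathcal P_MT\|_{\rm F}\le C\vartheta s_T$ such that, for $2\le p\le\ell$,
$$\big\|\{\langle M^+-M,T\rangle-\langle H_T,\Xi\rangle\}1_{\Omega_0}\big\|_{L^p}\le C\|T\|_*\,\varsigma^2rp/\lambda,\tag{12}$$
$$\big\|\,\|\widehat H_T-H_T\|_{\rm F}1_{\Omega_0}\big\|_{L^\ell}\le C\|T\|_*\,\varsigma\sqrt{r\ell}/\lambda.\tag{13}$$

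#### A.1.2 The linear expansion

Fix $j$, condition on the other half of the data, and suppose $\|\Delta\|_{\max}\le\gamma_n\sigma$. Then $\|\Delta\|\le g\lambda$, and each row of $\Delta$ has length at most $g\lambda/\sqrt{d_1}$. Write $M_0=\widehat U\widehat\Lambda\widehat V^\top$. Weyl's inequality gives $\|\widehat\Lambda^{-1}\|\le2/\lambda$, and
$$(I-UU^\top)\widehat U=-(I-UU^\top)\Delta\widehat V\widehat\Lambda^{-1}.$$
This matrix has norm at most $2g$, and its rows have length at most $4g\sqrt{\mu r/d_1}$. The same argument applies to $\widehat V$, so (8) holds with $\vartheta=2g$. Also $\varsigma\le2\sigma\sqrt{d^*/n}$ and $\|T\|_*\ge s_T$. The other hypotheses of Lemma 1 thus follow from $g\le c$.

Now decompose
$$\begin{aligned}\langle\widehat M^{(j)}-M,T\rangle-\langle\mathcal P_MT,\Xi_1\rangle={}&\langle H_T-\mathcal P_MT,\Xi_1\rangle+\langle H_T,\Xi_2\rangle\\&+\{\langle\widehat M^{(j)}-M,T\rangle-\langle H_T,\Xi\rangle\}.\end{aligned}$$
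On $\Omega_0$, each term on the right has $L^p$ norm at most $Cgv_T\sqrt p$ for $2\le p\le\ell$.

- For the first, use (9). The matrix $H_T-\mathcal P_MT$ has Frobenius norm at most $Cgs_T$. By (10), applied to each of its two parts, its entries are at most $Cs_T\sqrt{\mu r/d_2}$.
- For the second, use (9), (10) and $\|\Delta\|_{\max}\le g\sigma$.
- For the third, use (12), $p\le\sqrt{p\ell}$ and the last term of $g_n$.

Let $\Omega_1$ be the event that, for both values of $j$, the initial error is at most $\gamma_n\sigma$ and $\Omega_0$ occurs. Then $\mathbb P(\Omega_1^c)\le2p_n+2/d_1$. The two terms $\langle\mathcal P_MT,\Xi_1\rangle$ average to $v_TG_T$. Hence
$$\|R_T1_{\Omega_1}\|_{L^p}\le Cg\sqrt p\quad(2\le p\le\ell),\qquad\big\|\,\|\widehat H_T-\mathcal P_MT\|_{\rm F}1_{\Omega_1}\big\|_{L^\ell}\le Cgs_T,\tag{14}$$
where the second bound uses (13).

Write $G_T=\sum_iz_{iT}$ for the sum that defines $G_T$. Then $\mathbb EG_TG_{T'}=\rho_{TT'}$, and (10) gives
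$$\sum_i\mathbb E|z_{iT}|^j\le j!\,(Cg/\sqrt\ell)^{j-2}\qquad(j\ge3).\tag{15}$$
Expanding the exponential yields
$$\log\mathbb Ee^{uG_T}\le(1+Cg)u^2/2\qquad(|u|\le8\sqrt\ell).\tag{16}$$

Let $\Omega$ be the part of $\Omega_1$ on which, for all $T\in\mathcal H$,
$$|R_T|\le Cg\sqrt\ell,\qquad\|\widehat H_T-\mathcal P_MT\|_{\rm F}\le Cgs_T,\qquad|G_T|\le2\sqrt\ell,\qquad|\widehat\sigma/\sigma-1|\le2g.$$
For each $T$, the first three conditions fail within $\Omega_1$ with probability at most $Ce^{-\ell}=C/(d_1q)$. This follows from Markov's inequality in (14) with $p=\ell$, and from (16) with $u=\pm2\sqrt\ell$.

For the last condition, $\widehat\sigma$ is within $\gamma_n\sigma$ of the root mean square of the noise in $\mathcal D_1$. By Chebyshev's inequality, that root mean square is within $g\sigma$ of $\sigma$ except with probability $C/(ng^2)\le C/d_1$. Thus $\mathbb P(\Omega)\ge1-\delta_n$.

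Part (a) follows from the definition of $\Omega$. Part (b) follows from (14) when $p\le\ell$, and from $|R_T|\le Cg\sqrt\ell$ when $p>\ell$.

#### A.1.3 The exponential moment

Let $T$ be null. On $\Omega$ we have $|W_T|\le(1+Cg)|G_T+R_T|\le3\sqrt\ell$. If $u\ge6\sqrt\ell$, this gives $\cosh(uW_T)\le e^{u^2/2}$.

Suppose $1\le u\le6\sqrt\ell$, and put $u'=(1+Cg)u$. By part (b), the variable $|R_T|1_\Omega/g$ has $L^p$ norm at most $C\sqrt p$ for all $p\ge2$. Its moment generating function is therefore at most $e^{Cx^2}$ at every $x\ge1$. Hölder's inequality and (16) give
$$\mathbb E\big[e^{\pm u'(G_T+R_T)}1_\Omega\big]\le\Big(\mathbb Ee^{\pm(1+g)u'G_T}\Big)^{\frac1{1+g}}\Big(\mathbb Ee^{(1+g)u'|R_T|1_\Omega/g}\Big)^{\frac g{1+g}}\le e^{(1+Cg)u^2/2}.$$
Averaging over the two signs proves (c). ∎

### A.2 Proof of Theorem 2

Put $\pi_0=q_0/q$, $\pi_1=q_1/q$ and $N_0(A)=\#\{T\in\mathcal H_0:W_T\in A\}$. We first show that $N_0\le B$ on all of $\mathscr A$ with high probability. The power bounds then follow by comparing $\widehat A$ with deterministic regions.

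#### A.2.1 Validity of the envelope

Since $Cg\le\epsilon$, Theorem 1(c) gives $\mathbb E[f(W_T)1_\Omega]\le1$ for every null $T$. By Markov's inequality,
$$\sum_{T\in\mathcal H_0}f(W_T)\le2q/\zeta\tag{17}$$
holds on $\Omega$ outside an event of probability $\zeta/2$. The function $f$ is even and increases with $|t|$. So (17) implies $N_0(A)\le2q/\{\zeta f(t(A))\}$ for every nonempty $A$.

For the bulk bound, define for deterministic $\mathcal G\subseteq\mathcal H$
$$\chi_{\mathcal G}(u)=\frac1q\sum_{T\in\mathcal G}\big(e^{\mathrm iuW_T^\circ}-e^{\mathrm iu\mathsf w_T-u^2/2}\big),\qquad D_{\mathcal G}=\sup_t\Big|\frac1q\sum_{T\in\mathcal G}\{1(W_T^\circ\le t)-\Phi(t-\mathsf w_T)\}\Big|.$$
Let $J=\int_{\mathbb R}e^{-u^2/2}|\chi_{\mathcal H}(u)|\,du$ and $\varrho=\min\{1,\bar\rho+\epsilon/2\}$.

**Lemma 2.** If $g\le c\epsilon$, then $\mathbb E[D_{\mathcal G}1_\Omega]\le3.8\,\varrho^{1/5}$ and $\mathbb E[J1_\Omega]\le2.1\,\varrho^{1/5}$.

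Set $\Gamma=D_{\mathcal H_0}+J+C_1g$, where $C_1$ is large enough to absorb the $O(g)$ terms below. For small $c$, Lemma 2 gives $\mathbb E[\Gamma1_\Omega]\le6\varrho^{1/5}$. On $\Omega$ we have $|\widehat\rho-\bar\rho|\le\epsilon/2$, so $m\ge12\varrho^{1/5}/\zeta$. Hence $\Gamma\le m$ on $\Omega$ outside an event of probability $\zeta/2$.

Let $\Omega'$ be the part of $\Omega$ on which both $\Gamma\le m$ and (17) hold. Then $\mathbb P(\Omega')\ge1-\zeta-\delta_n$. We work on $\Omega'$.

*The null proportion.* Define
$$\pi(\tau)=\frac1q\sum_T\int_{-1}^1(1-|u|)\cos(\tau u\mathsf w_T)\,du=\frac1q\sum_T\Big\{\frac{\sin(\tau\mathsf w_T/2)}{\tau\mathsf w_T/2}\Big\}^2\ge\pi_0.$$
Simultaneously for all $\tau\ge1$,
$$\Big|\frac1q\sum_T\psi_\tau(W_T^\circ)-\pi(\tau)\Big|\le\frac1\tau\int_{-\tau}^\tau e^{u^2/2}|\chi_{\mathcal H}(u)|\,du\le e^{\tau^2}J.$$
Integration by parts gives
$$x\psi_\tau'(x)=-2\int_0^1\frac d{du}\big\{u(1-u)e^{\tau^2u^2/2}\big\}\cos(\tau ux)\,du,$$
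so $\sup_x|x\psi_\tau'(x)|\le2(1+\tau^2)e^{\tau^2/2}\le Ce^{\tau^2}$. Since $W_T=(v_T/\widehat v_T)W_T^\circ$, it follows that $|\psi_\tau(W_T)-\psi_\tau(W_T^\circ)|\le Cge^{\tau^2}$. Combining these bounds with $\Gamma\le m$,
$$\pi_0\le\widehat\pi_0\le\pi(\tau)+2e^{\tau^2}m.\tag{18}$$

*The null counts.* If $W_T\ge b$, then $W_T^\circ\ge b-Cg|b|$. If $W_T\le a$, then $W_T^\circ\le a+Cg|a|$. Also $\sup_t|\Phi(t\pm Cg|t|)-\Phi(t)|\le C'g$. Therefore, for every $A\in\mathscr A$,
$$N_0(A)/q\le\pi_0F_0(A)+2D_{\mathcal H_0}+2C'g\le\widehat\pi_0F_0(A)+2m.$$

We have shown that $N_0\le B$ on $\mathscr A$. In particular $N_0(\widehat A)\le\alpha N(\widehat A)$, that is, $\mathrm{FDP}\le\alpha$.

Moreover, $\mathrm{TP}\ge N(\widehat A)-B(\widehat A)$. By the choice of $\widehat A$,
$$\mathrm{TP}\ge N(A)-B(A)\qquad\text{whenever }B(A)\le\alpha N(A).\tag{19}$$
For the remaining regions, $N(A)-B(A)/\alpha$ is negative. Hence
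$$\mathrm{TP}\ge N(A)-B(A)/\alpha\qquad\text{for every }A\in\mathscr A.\tag{20}$$

#### A.2.2 Power under arbitrary dependence

*Part (a).* Let $\ell'=\log\{d_1q/(\alpha\zeta)\}\ge2$ and $k=\lceil\sqrt{\ell'}\rceil$, and take $A=\{|x|\ge4k\}$. Keeping only the $k$th term of $f$,
$$f(4k)\ge\frac{e^{3k^2}}{2k(k+1)}\ge2e^{\ell'}.$$
Thus $B(A)\le\alpha/d_1$. As counts are integers, (20) gives $\mathrm{TP}\ge N(A)$. If $|\mathsf w_T|\ge10\sqrt{\ell'}$, then Theorem 1(a) gives $|W_T|\ge7\sqrt{\ell'}\ge4k$. This completes (a).

*Part (b).* Note that $t_{\mathcal S}\to\infty$. Let $k=\lfloor t_{\mathcal S}\rfloor$, $t=(1+\epsilon/2)t_{\mathcal S}+t_{\mathcal S}^{-1/2}$ and $A=\{|x|\ge t\}$. Then
$$kt-\frac{(1+\epsilon)k^2}2\ge\frac{t_{\mathcal S}^2}2-\frac12+\frac k{\sqrt{t_{\mathcal S}}}.$$
The $k$th term of $f$ now gives $B(A)\le4\sqrt e\,k(k+1)e^{-k/\sqrt{t_{\mathcal S}}}|\mathcal S|=o(|\mathcal S|)$. By (20), on $\Omega'$,
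$$\min\{\mathrm{TP}/|\mathcal S|,1\}\ge|\mathcal S|^{-1}\#\{T\in\mathcal S:|W_T|\ge t\}-o(1).$$

On $\Omega$, the event $|W_T|\ge t$ is implied by $|W_T^\circ|\ge(1+Cg)t$. Since $g\le c\epsilon$, we have $(1+Cg)t\le(1+\epsilon)t_{\mathcal S}+o(1)$. By (15), the Berry–Esseen theorem and Theorem 1(b), the distribution function of $W_T^\circ-\mathsf w_T$ converges to $\Phi$, uniformly in its argument and in $T$. Hence, uniformly in $T$,
$$\mathbb P(|W_T|\ge t)\ge\Phi\big(|\mathsf w_T|-(1+\epsilon)t_{\mathcal S}\big)-o(1).$$
Taking expectations and using $\mathbb P(\Omega')\to1$ proves (b).

#### A.2.3 Oracle power

*Sparse signals.* Put $t_*=\sqrt{2\log(1/\pi_1)}$. The assumptions give $t_*\to\infty$ and $(1+\epsilon)t_{\mathcal H_1}=t_*+o(1)$.

A test that is feasible in (6) at level $\alpha'$ has $\int\varphi\,dF_0\le C_{\alpha'}\pi_1$, for a constant $C_{\alpha'}$. By Mills' ratio, the upper normal quantile at this level is $t_*+o(1)$. The Neyman–Pearson lemma then bounds the power of the test against $N(w,1)$ by $\Phi(|w|-t_*)+o(1)$, uniformly in $w$. Thus
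$$\Pi_{\alpha'}(\pi_1,\nu_n)\le\frac1{q_1}\sum_{T\in\mathcal H_1}\Phi(|\mathsf w_T|-t_*)+o(1).$$
Part (b) with $\mathcal S=\mathcal H_1$ gives the claim.

*Dense signals.* Uniformly on $\Omega'$ we have $m\to0$, $\tau\to\infty$ and, eventually, $e^{\tau^2}m=\sqrt m$. Also
$$\pi(\tau)\le\pi_0+4\big/\big(\tau\min_{T\in\mathcal H_1}|\mathsf w_T|\big)^2.$$
So (18) gives $\widehat\pi_0=\pi_0+o(1)$.

Choose a deterministic $A\in\mathscr A$ that is feasible in (6) at level $\alpha'$ and has $F_1(A)\ge\Pi_{\alpha'}(\pi_1,\nu_n)-o(1)$. Along subsequences with $F_1(A)\to0$ there is nothing to prove, so assume that $F_1(A)$ is bounded away from zero. With $F=\pi_0F_0+\pi_1F_1$, feasibility reads $\pi_0F_0(A)\le\alpha'F(A)$.

Let $A'=A\cup\{|x|\ge g^{-1/2}\}$. This region belongs to $\mathscr A$, can be written with endpoints in $[-g^{-1/2},g^{-1/2}]$, and has $F_0(A')=F_0(A)+o(1)$. Passing from $W_T$ to $W_T^\circ$ moves these endpoints by at most $C\sqrt g$. Lemma 2 gives $D_{\mathcal H}=o_p(1)$, so
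$$N(A')/q\ge F(A')-2D_{\mathcal H}-C\sqrt g\ge F(A)-o_p(1),\qquad B(A')/q\le\pi_0F_0(A)+o_p(1).$$
It follows that $\alpha N(A')-B(A')\ge q\{(\alpha-\alpha')F(A)-o_p(1)\}$, which is positive with probability tending to one. Now (19) gives $\mathrm{TP}/q\ge\pi_1F_1(A)-o_p(1)$. Divide by $\pi_1$ and use bounded convergence. ∎

## B Proof of the Lower Bounds

We prove Theorem 3. Let $n_i$ be the number of observations in row $i$, and put $c_i=\sqrt{n_id_1/n}$. Let $Z_i$ be the sum of $(Y-\sigma)/(\sigma\sqrt{n_i})$ over these observations. If $n_i=0$, let $Z_i$ be an independent standard normal variable.

Given the design and $w$, the variables $Z_1,\dots,Z_k$ are independent with $Z_i\sim N(c_iw_i,1)$. The within-row residuals and the observations in the other rows are independent of them, with a law free of $w$. Since $n_i$ is binomial,
$$\mathbb E|c_i-1|\le\mathbb E|c_i^2-1|\le\sqrt{d_1/n}=o(1/\bar w).\tag{21}$$

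*Part (a).* Let $\mathbb P_0$ be the law at $w=0$, let $\mathbb P_i$ be the law at $w=xe_i$, and put $\bar{\mathbb P}=k^{-1}\sum_{i=1}^k\mathbb P_i$. Let $E$ be the event that something is rejected. Under $\mathbb P_0$ any rejection gives $\mathrm{FDP}=1$, so $\mathbb P_0(E)\le\zeta$. The smallest of the $k$ expected powers is at most $\bar{\mathbb P}(E)$.

The likelihood ratio $d\bar{\mathbb P}/d\mathbb P_0$ is $L=k^{-1}\sum_iL_i$, with $L_i=\exp(c_ixZ_i-c_i^2x^2/2)$. For fixed $\eta>0$, symmetry gives
$$\bar{\mathbb P}(E)\le\eta+\mathbb P_1(L>\eta/\zeta).$$
Under $\mathbb P_1$, the variable $k^{-1}\sum_{i\ne1}L_i$ has mean at most one. It therefore exceeds $\eta/(2\zeta)$ with probability at most $2\zeta/\eta\to0$.

Put $t=\sqrt{2\log(k/\zeta)}$ and $y=c_1x$. By (21), $y=t+b+o_p(1)$. Under $\mathbb P_1$ we have $\log L_1=y^2/2+yZ$, with $Z$ standard normal and independent of $y$. Since $t\to\infty$,
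$$\mathbb P_1\Big(\frac{L_1}k>\frac\eta{2\zeta}\Big)=\mathbb P\Big(yZ>\frac{t^2-y^2}2+\log\frac\eta2\Big)\to\Phi(b).$$
Letting $\eta\downarrow0$ proves (a).

*Part (b).* Since $k\pi_1\to\infty$, we have $q_1/(q\pi_1)\to1$ in $L^1$. Hence $\mathbb E\,\mathrm{POWER}=\mathbb E\,\mathrm{TP}/(q\pi_1)+o(1)$.

If $\mathrm{FDP}\le\alpha$ and $q_1\le2q\pi_1$, there are at most $2q\pi_1/(1-\alpha)$ rejections. Modify the procedure to reject nothing whenever it would exceed this number. The modification has an effect with probability $o(1)$, and afterwards
$$(1-\alpha)\,\mathbb E\,\mathrm{FP}\le\alpha\,\mathbb E\,\mathrm{TP}+o(q\pi_1).\tag{22}$$

For an entry $T$ in row $i$, let $\varphi_T(z)$ be its rejection probability given the design and $Z_i=z$. Conditioning further on $w_i$ does not change it, because given the design the remaining data are independent of $(w_i,Z_i)$. Let $\varphi(z)$ be the average of $\varphi_T(z)$ over $T$ and over the law of the design.

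The total variation distance between $N(c_iw,1)$ and $N(w,1)$ is at most $|c_i-1|\bar w$. So (21) gives
$$\mathbb E\,\mathrm{FP}=q(1-\pi_1)\int\varphi\,dF_0,\qquad\mathbb E\,\mathrm{TP}=q\pi_1\Big(\int\varphi\,dF_1+o(1)\Big).$$
Along subsequences on which $\int\varphi\,dF_1\to0$, the claim is trivial. Along subsequences on which this integral is bounded away from zero, (22) shows that $\varphi$ is eventually feasible in (6) at level $\alpha''$. Then $\int\varphi\,dF_1\le\Pi_{\alpha''}(\pi_1,\nu)$, which proves (b). ∎

## C Proofs of Auxiliary Results

### C.1 Proof of Lemma 1

By (8), the singular values of $\widehat U^\top U$ and $V^\top\widehat V$ are at least $\sqrt{1-\vartheta^2}$. Define
$$L_U=U(\widehat U^\top U)^{-1},\qquad L_V=(V^\top\widehat V)^{-1}V^\top,\qquad P=L_U\widehat U^\top,\qquad Q=\widehat VL_V.$$
Then $PM=M=MQ$. Since $P-UU^\top=P(I-UU^\top)$, we have $\|P-UU^\top\|\le2\vartheta$. Likewise $\|Q-VV^\top\|\le2\vartheta$.

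Applying (11) to each of the $r^2$ entries of $\widehat U^\top\Xi\widehat V$ shows that its Frobenius norm has $L^\ell$ norm at most $C\varsigma r\sqrt\ell$. So the event $\Omega_0=\{\|\widehat U^\top\Xi\widehat V\|\le\lambda/4\}$ has probability at least $1-e^{-\ell}$. The smallest singular value of $\widehat U^\top M\widehat V$ is at least $(1-\vartheta^2)\lambda$. Hence $\|S^{-1}\|\le2/\lambda$ on $\Omega_0$.

Because $(I-P)M=0=M(I-Q)$,
$$\widetilde M\widehat V=L_US+(I-P)\Xi\widehat V,\qquad\widehat U^\top\widetilde M=SL_V+\widehat U^\top\Xi(I-Q).$$
Also $L_USL_V=M+P\Xi Q$. Substituting into (3) and (4) gives the exact identities
$$M^+-M=\Xi-(I-P)\Xi(I-Q)+(I-P)\Xi\widehat VS^{-1}\widehat U^\top\Xi(I-Q),\tag{23}$$
$$\widehat P-P=(I-P)\Xi\widehat VS^{-1}\widehat U^\top,\qquad\widehat Q-Q=\widehat VS^{-1}\widehat U^\top\Xi(I-Q).\tag{24}$$

Define
$$H_T=T-(I-P)^\top T(I-Q)^\top=P^\top T+(I-P)^\top TQ^\top\in\widehat{\mathbb T}.$$
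The inner product of $T$ with the first two terms of (23) is $\langle H_T,\Xi\rangle$. The linear map $T\mapsto H_T$ vanishes on $\mathbb T^\perp$, because $P^\top(I-UU^\top)=0$ and $(I-VV^\top)Q^\top=0$. It differs from $\mathcal P_M$ by at most $C\vartheta$ as an operator in the Frobenius norm. Applying this to $\mathcal P_MT$ gives $\|H_T-\mathcal P_MT\|_{\rm F}\le C\vartheta s_T$.

Write the singular value decomposition $T=\sum_lt_la_lb_l^\top$, and put
$$x_l=\|a_l^\top(I-P)\Xi\widehat V\|,\qquad y_l=\|\widehat U^\top\Xi(I-Q)b_l\|.$$
Each of the $r$ coordinates of these two vectors has the form $\langle H,\Xi\rangle$, with $H\in\widehat{\mathbb T}$ deterministic and $\|H\|_{\rm F}\le2$. By (11) and Minkowski's inequality, $x_l$ and $y_l$ have $L^p$ norms at most $C\varsigma\sqrt{rp}$ for $2\le p\le2\ell$.

On $\Omega_0$, the inner product of $T$ with the last term of (23) is at most $(2/\lambda)\sum_lt_lx_ly_l$ in absolute value. The Cauchy–Schwarz inequality gives (12). By (24),
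$$\|\widehat H_T-H_T\|_{\rm F}\le C\sum_lt_l\Big(\frac{x_l+y_l}\lambda+\frac{x_ly_l}{\lambda^2}\Big)\quad\text{on }\Omega_0.$$
Since $\varsigma\sqrt{r\ell}\le\lambda$, this gives (13). ∎

### C.2 Proof of Lemma 2

For independent centered variables $z_i$ with total variance $s^2$, replacing them one at a time by Gaussian variables gives
$$\big|\mathbb Ee^{\mathrm iu\sum_iz_i}-e^{-u^2s^2/2}\big|\le C|u|^3\sum_i\mathbb E|z_i|^3 .$$
Apply this to $G_T$, $G_{T'}$ and $G_T-G_{T'}$, using (15). We obtain
$$\mathbb E\big[(e^{\mathrm iuG_T}-e^{-u^2/2})(e^{-\mathrm iuG_{T'}}-e^{-u^2/2})\big]=e^{-u^2(1-\rho_{TT'})}-e^{-u^2}+O(g|u|^3).$$
The difference of exponentials is at most $u^2|\rho_{TT'}|$ in absolute value. Summing over pairs,
$$\mathbb E\Big|\frac1q\sum_{T\in\mathcal G}e^{\mathrm iu\mathsf w_T}(e^{\mathrm iuG_T}-e^{-u^2/2})\Big|^2\le\bar\rho u^2+Cg|u|^3.$$
By Theorem 1(b), restoring $R_T$ adds at most $Cg|u|$ to the first moment on $\Omega$. Therefore
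$$\mathbb E[|\chi_{\mathcal G}(u)|1_\Omega]\le\sqrt\varrho\,|u|+C\sqrt g\,(|u|+|u|^{3/2}).\tag{25}$$
Integrating against $e^{-u^2/2}$ gives $\mathbb E[J1_\Omega]\le2\sqrt\varrho+C\sqrt g$. Since $g\le2c\varrho$ and $\varrho\le1$, this is at most $2.1\varrho^{1/5}$ for small $c$.

Next we use Esseen's smoothing inequality (Feller, 1971, §XVI.3). Suppose that two distribution functions have characteristic functions differing by $\chi$, and that one has a density bounded by $(2\pi)^{-1/2}$. Then for every $y>0$ their uniform distance is at most
$$\frac2\pi\int_0^y\frac{|\chi(u)|}u\,du+\frac{24}{\pi\sqrt{2\pi}\,y}.$$
For nonempty $\mathcal G$, apply this to the empirical law of $\{W_T^\circ:T\in\mathcal G\}$ and the average of the laws $N(\mathsf w_T,1)$ over $\mathcal G$. Multiply by $|\mathcal G|/q\le1$ and take $y=\varrho^{-1/5}\ge1$. By (25),
$$\mathbb E[D_{\mathcal G}1_\Omega]\le0.64\,\varrho^{3/10}+C\sqrt{g/\varrho}\;\varrho^{1/5}+3.05\,\varrho^{1/5}\le3.8\,\varrho^{1/5}$$
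for small $c$. ∎

### C.3 Proof of Proposition 1

We use a spectral start with trimming, in the spirit of Jain et al. (2013), followed by one step of (3). Split the available $n/2$ observations into two batches, each of size at least $n/5$. From the first, of size $n'$, form $\overline M=(d^*/n')\sum_iY_iX_i$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 6.2) concerns independent centered symmetric $d\times d$ matrices $A_1,\dots,A_{n'}$ with $\mathbb EA_i^j\preceq(j!/2)b^{j-2}vI$ for all $j\ge2$. It states that the largest eigenvalue of their sum exceeds $t$ with probability at most $d\exp\{-t^2/(2n'v+2bt)\}$.

It applies to the symmetric dilations of $\xi_iX_i$ and of $\langle M,X_i\rangle X_i-M/d^*$, with $b=C\bar\sigma$ and $v=C\bar\sigma^2/d_2$. Hence, with probability at least $1-C/d_1$,
$$\|\overline M-M\|\le C\bar\sigma\sqrt{d_1d^*\log d_1/n}.$$

Let $U_0$ hold the top $r$ left singular vectors of $\overline M$. By Wedin's theorem and the assumption on $\lambda$, there is an orthogonal $O$ with
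$$\|U_0-UO\|_{\rm F}\le C\sqrt r\,\|\overline M-M\|/\lambda\le1/20.$$
Shrink every row of $U_0$ that is longer than $\sqrt{\mu r/d_1}$ to that length, and call the result $U_1$. This is a projection onto a convex set containing $UO$, so $\|U_1-UO\|_{\rm F}\le1/20$. Put $\widehat U=U_1(U_1^\top U_1)^{-1/2}$, and construct $\widehat V$ in the same way. These frames satisfy (8) with $\vartheta=1/10$.

Apply (3) to the second batch, with these frames and $M_0=0$. Lemma 1 applies conditionally on the first batch, with $\ell=\log(d_1d^*)\le3\log d_1$ and $\varsigma=\bar\sigma\sqrt{d^*/n}$. On $\Omega_0$ the output $M^+$ has rank $r$, because $\widehat U^\top M^+\widehat V=S$ is invertible.

For $T=e_ie_j^\top$ we have $\|H_T\|_{\rm F}\le Cs_T\le C\sqrt{\mu r/d_2}$. By (11) and (12),
$$\|(M^+-M)_{ij}1_{\Omega_0}\|_{L^\ell}\le C\varsigma\sqrt{\mu r\ell/d_2}+C\varsigma^2r\ell/\lambda\le C\bar\sigma\sqrt{\mu rd_1\ell/n},$$
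where the last step uses $\varsigma\sqrt{r\ell d_2}\le\lambda$. Markov's inequality and a union bound over the $d^*$ entries complete the proof. ∎
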